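# How Often Does Confidence-Based Resampling Stop Early? An $N^{1/4}$ Law for Risk-Averse Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We determine how often the resampling rule of ERAHBO (Che et al., 2026) ends a round early when runs are collected in pairs. Over $N$ pairs, the worst-case count is of order $N^{1/4}$, up to information-gain and confidence factors.

   **Context:** Che et al. give a sufficient condition for a single round to stop. We know of no earlier count over a whole optimization.

2. We show that ERAHBO, with its original variance estimate, can have linear regret on a fixed finite problem. Pairing the runs restores sublinear regret.

   **Context:** The regret theorem of Che et al. assumes that stopping does not bias the observations. They leave optional stopping open.

## Abstract

Risk-averse Bayesian optimization repeats each evaluation to learn its variance. Confidence-based resampling ends the repetitions once the upper confidence bound of the current configuration falls below the lower bound of the incumbent. We ask how often this happens. For runs collected in pairs and arbitrary kernels, the expected number of early stops under valid confidence bounds is $O(\bar\beta G N^{1/4})$. Here $N$ is the number of pairs, $G$ the information gain and $\bar\beta$ the confidence multiplier. The bound does not depend on the replication cap. For logarithmic multipliers, it is tight up to logarithmic factors in both $G$ and $N$. The exponent $1/4$ belongs to the case where stopping and selection use the same multiplier: it becomes $0$ for a larger stopping multiplier and $1$ for a smaller one. Without pairing, early stops bias the sample variance, and this bias can hide the optimum forever.

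## 1 Introduction

Training a reinforcement learning (RL) agent twice with the same hyperparameters can give very different returns. Risk-averse heteroscedastic Bayesian optimization (RAHBO; Makarova et al., 2021) therefore optimizes a mean-variance objective, and evaluates each selected configuration a fixed number of times. Its efficient variant ERAHBO (Che et al., 2026) abandons a configuration as soon as the confidence bounds show that it is worse than the incumbent.

Every run that ERAHBO saves comes from such an early stop, so it is natural to ask **how many early stops there are**. Selection and stopping work against each other here. The selected configuration has the largest upper bound, which lies above the optimal value, while the incumbent's lower bound lies below that value. Each early stop thus requires an upper bound to cross the optimal value.

A rough calculation suggests the answer. The upper bound of a configuration with $j$ runs moves by about $1/j$ per run. The incumbent's interval has width at least of order $N^{-1/2}$. A short round can bridge this gap only while $j\lesssim\sqrt N$, and a random walk of that length crosses a given level about $N^{1/4}$ times.

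We prove that this exponent is correct for arbitrary kernels, where a configuration need never be selected twice. The proof replaces the individual random walks by a single process for each scale of uncertainty. We also count early stops on a fixed problem to show that the original algorithm can fail.

## 2 Problem formulation

A run at configuration $x\in\mathcal X$ returns $f(x)+\xi$, where $\xi$ is a fresh draw from a centered distribution with variance $\rho^2(x)$. For a risk parameter $\alpha>0$, let
$$\mathrm{MV}(x)=f(x)-\alpha\rho^2(x),\qquad \mathrm{MV}^*=\max_x\mathrm{MV}(x).$$
Round $t$ makes $k_t$ runs at a configuration $x_t$, and the regret is $R_T=\sum_{t\le T}k_t(\mathrm{MV}^*-\mathrm{MV}(x_t))$. A round with $k_t<k_{\max}$ is an *early stop*.

**Assumption 1.** The set $\mathcal X$ is compact. The kernels $\kappa$ and $\kappa^{\rm var}$ are continuous and bounded by one, with $\|f\|_\kappa\le\mathcal B_f$ and $\|\rho^2\|_{\kappa^{\rm var}}\le\mathcal B_{\rm var}$. The noise is sub-Gaussian with variance proxy $\rho^2(x)$, where $0<\underline\rho\le\rho(x)\le\bar\rho$, and $|\xi|\le\bar\xi$.

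Bounded noise holds in discounted RL with bounded rewards. It replaces the assumption of Che et al. that sample variances are sub-Gaussian.

## 3 Related work

Racing methods discard candidates after a few evaluations (Maron & Moore, 1993), and algorithm configurators race them against an incumbent (Hutter et al., 2011). In Bayesian optimization, Calandriello et al. (2022) and Dai et al. (2023) choose the number of replications before seeing the runs. Yi et al. (2026) avoid replication, with guarantees that assume calibrated surrogates. In ERAHBO, the runs of a round decide when that round ends.

Information gain bounds the number of uncertain queries; see, for example, Cai et al. (2021). That argument allows order $G\sqrt N$ rounds with posterior standard deviation above $N^{-1/4}$. To improve on it, we adapt Doob's crossing inequality and the convexity argument behind Tanaka's formula.

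Our lower bounds use two ideas from two-armed bandits. Boone (2023) describes the exploration episodes of UCB as random walks started at a threshold. Kalvit & Zeevi (2021) obtain deterministic sampling fractions by equating indices.

Optional stopping is known to bias estimates, and Shin et al. (2020) observe this for the sample variance in simulations. We show that the bias can accumulate until it causes linear regret.

## 4 Method

We first recall ERAHBO, then describe the paired version and its regret guarantee.

### 4.1 ERAHBO: confidence-based resampling

Two zero-mean Gaussian processes (GPs) model $f$ and $\rho^2$. For $\ell\in\{f,{\rm var}\}$, they give bounds $\mathrm{UCB}^\ell,\mathrm{LCB}^\ell=\mu^\ell\pm\beta^\ell\sigma^\ell$. The bounds are *valid* if they contain $f$ and $\rho^2$ everywhere. The standard multipliers come from the following result.

**Lemma 1** (Kirschner & Krause, 2018, Lemma 7). *Let $g$ have RKHS norm at most $\mathcal B$. Observe it at predictable points $z_n$, with conditionally sub-Gaussian noise whose predictable variance proxies $\lambda_n$ are used as GP noise variances. With probability at least $1-\delta$, we have $|\mu_n(x)-g(x)|\le\beta_n\sigma_n(x)$ for all $n$ and $x$, where*
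$$\beta_n=\mathcal B+\sqrt{2I_n+2\ln(1/\delta)},\qquad I_n=\tfrac12\sum_{j\le n}\ln\bigl(1+\sigma_{j-1}^2(z_j)/\lambda_j\bigr).\tag{1}$$

Write
$$\mu=\mu^f-\alpha\mu^{\rm var},\qquad W=\beta^f\sigma^f+\alpha\beta^{\rm var}\sigma^{\rm var},\qquad U=\mu+W.$$
Round $t$ selects a maximizer $x_t$ of $U$ and makes at least $k_{\min}$ runs there. It ends after $k_{\max}$ runs, or as soon as the updated posteriors satisfy
$$\mu(x_t)+\theta W(x_t)\le B_t:=\max_{x\in\{x_1,\dots,x_{t-1}\}}\bigl(\mu(x)-\theta W(x)\bigr).\tag{2}$$
The threshold $B_t$ is computed at the start of the round, and $B_1=-\infty$. The parameter $\theta$ is the ratio of the stopping multiplier to the selection multiplier. Che et al. formulate the rule with $\theta=1$ and use $\theta=0.4$ in their experiments.

In *original ERAHBO*, round $s$ contributes one observation to each GP. Its sample variance receives a noise variance $r_{k_s}$. Its sample mean receives the noise variance $\min\{\mathrm{UCB}^{\rm var}(x_s),\bar\rho^2\}/k_s$. These numerators and the multipliers are recomputed between rounds.

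### 4.2 Paired ERAHBO

Suppose that the outcomes are fair signs, and that we make a third run only when the first two agree. A stopped round then reports the sample variance $2$, although either third outcome would have given $4/3$. Stopping has biased the estimate.

*Paired ERAHBO* removes this bias. Let $k_{\min}=2$ and let $k_{\max}\ge4$ be even. *Step* $n$ makes two runs $y,y'$ at the current configuration $z_n$. It updates the GPs with $(y+y')/2$ and $\hat s_n^2=(y-y')^2/2$, and then checks (2).

The variance observation has noise variance $2\bar\xi^4$. The mean observation has noise variance $v_n/2$, where $v_n$ is $\mathrm{UCB}^{\rm var}_{n-1}(z_n)$ clipped to $[\underline\rho^2,\bar\rho^2]$. These values are never revised.

A subscript $n$ denotes the state after $n$ steps. We allow any adapted, nondecreasing multipliers with $1\le\beta_n^\ell\le\bar\beta$ for $n\le N$, where $\bar\beta$ is deterministic. Let $\gamma_N$ and $\Gamma_N$ be the maximal information gains of the two kernels from $N$ observations, at noise variances $\underline\rho^2/2$ and $2\bar\xi^4$. Put
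$$G=1+\gamma_N+\Gamma_N,\qquad \mathcal V_N=\{\text{the bounds are valid after steps }0,\dots,N\}.$$
With the multipliers (1), we have $\bar\beta=O(\sqrt{G+\ln(1/\delta)})$ and $\Pr(\mathcal V_N)\ge1-2\delta$. To see this, apply Lemma 1 to the variance model, and then to the mean model up to the first failure of the variance bounds.

In all upper bounds, $C$ depends only on $\alpha$ and the constants in Assumption 1.

**Proposition 1.** *On $\mathcal V_N$, under any rule for ending rounds, the regret of the first $N$ steps is at most $C\bar\beta\sqrt{NG}+Ck_{\max}G$.*

This follows from the standard rare-switching argument (Abbasi-Yadkori et al., 2011; Calandriello et al., 2022). Appendix A includes the short proof.

## 5 Results

Let $E_N$ be the number of early stops of paired ERAHBO in its first $N\ge2$ steps.

### 5.1 How many rounds stop early?

**Theorem 1.** *Let Assumption 1 hold and let $\theta=1$. For every $k_{\max}$,*
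$$\mathbb E\bigl[E_N\mathbf 1_{\mathcal V_N}\bigr]\le C\,\bar\beta\,G\,N^{1/4}.$$

For linear and squared exponential kernels with the multipliers (1), the bound is $\tilde O(N^{1/4})$, by the information-gain bounds of Srinivas et al. (2010). Since $T$ rounds contain at most $k_{\max}T/2$ steps, the rule then saves only a fraction $\tilde O(k_{\max}^{1/4}T^{-3/4})$ of the full replication budget. More generally, with (1) the bound is $o(N)$ whenever $G=o(\sqrt N)$. This is also the condition under which the regret bound is sublinear.

For finitely many independent configurations, logarithmic multipliers are valid. With $K+1$ configurations we use
$$\beta_n^f=\beta_n^{\rm var}=4\sqrt{\ln\bigl((K+2)(n+2)/\delta\bigr)}.\tag{3}$$

**Theorem 2.** *Fix $\alpha$, $k_{\max}$ and $\delta\in(0,1/2)$. Let $\theta=1$ and use (3). There is $c>0$ such that, for all large $N$ and $1\le K\le\sqrt N/(\ln N)^2$, some problem with $K+1$ configurations has the following properties. All constants in Assumption 1 equal one, $G=O(K\ln N)$, and with probability at least $1-\delta-o(1)$, the event $\mathcal V_N$ holds and*
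$$E_N\ge c\,K N^{1/4}(\ln N)^{-3/4}.$$
*For $K=1$, the same holds with the multipliers (1), with probability at least $1-2\delta-o(1)$.*

On these problems, the upper and lower bounds differ by a factor $O((\ln N)^{9/4})$.

### 5.2 Does the stopping multiplier matter?

The exponent changes on both sides of $\theta=1$.

**Theorem 3.** *(a) Under Assumption 1, for $\theta>1$ and every $k_{\max}$,*
$$\mathbb E\bigl[E_N\mathbf 1_{\mathcal V_N}\bigr]\le C\bar\beta G\Bigl(1+\frac{\ln N}{\theta-1}\Bigr).$$
*(b) Fix $\theta\in[0,1)$, $\alpha$, $k_{\max}$ and $\delta$, and use (3). There is $c>0$ such that, for all large $N$, some problem with two configurations, and all constants in Assumption 1 equal to one, has $E_N\ge cN$ with probability $1-o(1)$.*

The rule that Che et al. formulate and the rule that they test therefore lie in different regimes. Frequent stopping need not reduce regret, however. In the problem of part (b), the proof shows that the share of runs spent on the worse configuration is asymptotically the same under every stopping rule.

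### 5.3 Can early stops do harm?

**Theorem 4.** *Consider original ERAHBO with $\alpha=\theta=1$, $k_{\min}=2$, $k_{\max}=3$, and the multipliers (1) for some $\delta\in(0,1/4)$. Suppose that $1\le r_3\le r_2\le2r_3$. There are a finite problem satisfying Assumption 1 with $\bar\rho=\bar\xi=1$, and a constant $c>0$, such that with probability at least $1-4\delta$ the optimum is never evaluated and*
$$R_T\ge cT\qquad\text{for all }T.$$

The condition on $r_k$ covers RAHBO's choice $r_k=2\bar\rho^4/(k-1)$, the homoscedastic choice $r_k=2\bar\rho^4$, and all larger multiples of either. For fixed $k$, these are valid variance proxies on this problem. RAHBO with $k=2$ or $k=3$ thus has sublinear regret there (Makarova et al., 2021, Theorem 1), as does paired ERAHBO.

Theorem 4 does not contradict the formal theorem of Che et al. It shows that their stopping rule can violate the assumption that the variance observations remain centered, and that their conclusion can fail without it.

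## 6 Conclusion

When selection and stopping share their confidence bounds, paired ERAHBO stops early about $N^{1/4}$ times in the worst case, up to information-gain and confidence factors. If $\bar\beta G=o(N^{3/4})$, a linear number of early stops requires a smaller stopping multiplier. With the unpaired sample variance, early stops can cause linear regret.

Theorems 1–3 concern the paired version with bounded noise. We have not shown that the factor $\bar\beta$ is necessary when it grows polynomially. The upper bounds are informative only when $N$ is large compared with $G$, so they are compatible with the gains that Che et al. observe at small budgets. The problem in Theorem 4 is large and artificial, and we do not know whether original ERAHBO can fail in the same way for $\theta<1$.

## A Upper bounds

Let $\mathcal F_n$ be the history after $n$ steps. Write $\sigma_n=\sigma_n^f+\sigma_n^{\rm var}$ and $q_n=\sigma_{n-1}(z_n)\le2$. Let $U_n'\le U_n$ be the upper bound formed from the posteriors after step $n$ and the earlier multipliers $\beta^\ell_{n-1}$. A round is *halving* if, during the round and by step $N$, $\sigma(x_t)$ falls below half its starting value.

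**Lemma 2.** *The following hold up to step $N$.*

*(a) $\sum_nq_n^2\le CG$, and at most $CG$ rounds are halving.*

*(b) For all $x$, $\sigma_n(x)\ge c/\sqrt N$ and $c\sigma_n(x)\le W_n(x)\le C\bar\beta\sigma_n(x)$.*

*(c) If the bounds are valid after step $n-1$, then $U_n'(x)-U_{n-1}(x)=P+Q$, where $P$ is $\mathcal F_{n-1}$-measurable, $Q$ is conditionally centered, and*
$$|P|\le C\bar\beta\,\sigma_{n-1}(x)\,q_n^2,\qquad |Q|\le C\sigma_{n-1}(x)\,q_n.$$
*For $x=z_n$, we also have $\mathbb E[Q^2\mid\mathcal F_{n-1}]\ge cq_n^4$.*

*Proof.* In either GP, an observation $o$ at $z$ with noise variance $\lambda$ changes the mean at $x$ by $g(x)(o-\mu^\ell(z))$. It lowers the variance at $x$ by $g(x)\operatorname{cov}(x,z)$. Here
$$g(x)=\frac{\operatorname{cov}(x,z)}{\sigma^\ell(z)^2+\lambda},\qquad|\operatorname{cov}(x,z)|\le\sigma^\ell(x)\sigma^\ell(z),$$
and $\lambda$ lies between two positive constants.

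(a) The step adds $\frac12\ln(1+\sigma^\ell(z)^2/\lambda)\ge c\,\sigma^\ell(z)^2$ to the information gain, which proves the first claim. This increment also equals the decrease of $\ln\sigma^\ell(z)$. A halving round therefore adds at least $\ln2$ to one of the two gains.

(b) In feature space, the posterior precision operator has norm at most $1+Cn$. Hence $\sigma_n^{\rm var}(x)^2\ge\kappa^{\rm var}(x,x)/(1+Cn)$. The reproducing property gives $\kappa^{\rm var}(x,x)\ge\underline\rho^4/\mathcal B_{\rm var}^2$. The bounds on $W_n$ follow from its definition.

(c) We have $|g(x)|\le C\sigma_{n-1}(x)q_n$, and $\sigma^\ell(x)$ decreases by a predictable amount of at most $C\sigma_{n-1}(x)q_n^2$. By validity, $o-\mu^\ell(z)$ has conditional mean at most $\bar\beta q_n$ in absolute value. Its centered part is bounded. This gives both upper bounds.

At $x=z_n$, we have $Q=aX_1-bX_2$ with $a,b\ge0$ and $a+b\ge cq_n^2$, where
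$$X_1=\frac{\xi+\xi'}2,\qquad X_2=\frac{\xi^2+\xi'^2}2-\rho^2(z_n)-\xi\xi'.$$
The product $\xi\xi'$ is orthogonal to every function of $\xi$ alone or of $\xi'$ alone. Thus the conditional $L^2$ norm satisfies $\|Q\|_2\ge b\underline\rho^2$. The triangle inequality gives $\|Q\|_2\ge a\underline\rho/\sqrt2-2\bar\xi^2b$. Together these imply $\|Q\|_2\ge c(a+b)$. ∎

*Proof of Proposition 1.* Halving rounds cost at most $Ck_{\max}G$ in total. In any other round, optimism bounds $\mathrm{MV}^*-\mathrm{MV}(x_t)$ by twice the starting width $W(x_t)$. This is at most $C\bar\beta q_n$ for every step $n$ of the round. Finally, $\sum_nq_n\le C\sqrt{NG}$ by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Let $\nu$ be the minimum of $N$ and the first $n$ at which the bounds are invalid. Every step $n\le\nu$ starts from valid bounds, and $\{n\le\nu\}\in\mathcal F_{n-1}$. On $\mathcal V_N$ we have $\nu=N$.

**Step 1 (One process per scale).** Fix $s>0$. Call a round *small* if $\sigma(x_t)\le s$ at its start. Define
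$$Z_n(x)=\frac{U_n(x)-\mathrm{MV}^*}{\max\{\sigma_n(x),s\}}.$$
Under valid bounds, $0\le\max_xZ_n(x)\le C\bar\beta$. At the start of a small round, $x_t$ attains this maximum, because it has the largest numerator and the smallest possible denominator.

In step $n$ we track a predictable point $p_n$. In a small round, $p_n=z_n$. In any other round, $p_n$ maximizes $Z_{n-1}$. Set
$$a_n=Z_{n-1}(p_n),\qquad a_n'=\frac{U_n'(p_n)-\mathrm{MV}^*}{\max\{\sigma_{n-1}(p_n),s\}},\qquad D_n=a_n'-a_n.$$
We claim that
$$a_{n+1}\ge a_n'\qquad(n<\nu).\tag{4}$$
If step $n+1$ continues a small round, the point and denominator are unchanged, and $U_n\ge U_n'$. Otherwise, $a_{n+1}=\max Z_n\ge\max\{0,Z_n(p_n)\}$. This is at least $a_n'$, since $U_n\ge U_n'$ and $\sigma_n\le\sigma_{n-1}$.

Lemma 2(c) gives $|\mathbb E[D_n\mid\mathcal F_{n-1}]|\le C\bar\beta q_n^2$ and $|D_n|\le C\bar\beta$. By Lemma 2(a), there is therefore a number $A=C\bar\beta G$, independent of $s$, such that
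$$a_n,a_n'\le A\quad(n\le\nu),\qquad \mathbb E\sum_{n\le\nu}h_nD_n\ge-A\tag{5}$$
for every predictable sequence $h_n\in[0,1]$.

**Step 2 (Crossing inequality).** Let $u<v$ and $v\ge0$. A *descent* of $[u,v]$ is an interval of steps $n_1\le n_2\le\nu$ with $a_{n_1}\ge v$ and $a_{n_2}'\le u$.

Switch $h_n$ from zero to one whenever $a_n\ge v$, and switch it back after the next step that ends with $a_n'\le u$. Every descent contains the end of one such period. By (4), the sum of $D_n$ over a completed period is at most $-(v-u)$. Over a final incomplete period, it is at most $A$. Hence (5) gives
$$\mathbb E[\text{maximal number of disjoint descents of }[u,v]]\le\frac{2A}{v-u}.\tag{6}$$

**Step 3 (Rounds with low uncertainty).** Take $s=N^{-1/4}$, and let $\varepsilon=c/\sqrt N$ be a lower bound on all widths $W_n(x)$. At the start of a round $t>1$, $U(x_t)$ is at least the incumbent's upper bound, which is at least $B_t+2\varepsilon$. Under valid bounds, also $U(x_t)\ge\mathrm{MV}^*\ge B_t$.

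A small round that stops early therefore starts with $a\ge0$ and ends with $a'\le0$, where $a-a'\ge2\varepsilon/s$. It is a descent of $[0,\varepsilon/s]$ or of $[-\varepsilon/s,0]$. By (6), these rounds contribute at most $4As/\varepsilon\le CAN^{1/4}$ in expectation.

**Step 4 (Rounds with higher uncertainty).** Let $s=2^jN^{-1/4}$ with $j\ge1$. Consider the early stops that are not halving and start with $\sigma(x_t)\in(s/2,s]$. We show that they contribute at most $CA/s$.

If $\bar\beta s>1$, Lemma 2(a) bounds their number by $CG/s^2\le CA/s$.

Suppose that $\bar\beta s\le1$. By Lemma 2(c), every step of a small round has $|D_n|\le w$, where $w=Cs$. Call a step $n\le\nu$ *close* if it lies in a small round, $q_n\ge s/4$, and $a_n\in[0,w]$. This property is predictable.

Each early stop under consideration contains a close step. Indeed, its first step with $a_n'\le0$ has $a_n\ge0$, either because it opens the round or by (4). That step therefore has $a_n\le w$.

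Let $\psi$ be a convex function whose derivative is $0$ below $-w$, is $1$ above $2w$, and is linear in between. In a close step, both $a_n$ and $a_n'$ lie in $[-w,2w]$. Hence, for every $n\le\nu$,
$$\psi(a_n')-\psi(a_n)\ge\psi'(a_n)D_n+\mathbf 1\{n\text{ is close}\}\frac{D_n^2}{6w}.$$
Since $\psi$ is nondecreasing and $a_1\ge0$, (4) shows that the left sides sum to at most $\psi(A)-\psi(0)\le A$. By (5), the first terms on the right sum to at least $-A$ in expectation. In a close step, Lemma 2(c) gives $\mathbb E[D_n^2\mid\mathcal F_{n-1}]\ge cs^2$. The expected number of close steps is thus at most $CAw/s^2\le CA/s$.

**Step 5 (Combine bounds).** Adding the halving rounds and summing over scales gives
$$\mathbb E[E_N\mathbf 1_{\mathcal V_N}]\le CG+CAN^{1/4}\Bigl(1+\sum_{j\ge1}2^{-j}\Bigr)\le C\bar\beta GN^{1/4}.\qquad∎$$

*Proof of Theorem 3(a).* Steps 1 and 2 do not depend on $\theta$. On $\mathcal V_N$, an early stop ends with $U(x_t)\le\mathrm{MV}^*-(\theta-1)W(x_t)$. Suppose that it is not halving and starts with $\sigma(x_t)\in(s/2,s]$. Then it is a descent of $[-c(\theta-1),0]$ at scale $s$. By (6), each scale contributes at most $CA/(\theta-1)$. By Lemma 2(b), $C\ln N$ dyadic scales suffice. Halving rounds add at most $CG$. ∎

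## B Lower bounds

Let $\mathcal X=\{0,\dots,K\}$, $\kappa(i,j)=\mathbf 1\{i=j\}$ and $\kappa^{\rm var}\equiv1$. The noise is a fair sign. Set $f(0)=0$ and $f(i)=-\Delta$ for $i\ge1$. Our choices of $\Delta$ satisfy $K\Delta^2\le1$ for large $N$, so all constants in Assumption 1 can be taken equal to one. The kernels have ranks $K+1$ and $1$, so $G=O(K\ln N)$.

Let $M_i$ be one plus the number of runs at $i$, and let $S_i$ be the sum of their outcomes. The mean model has posterior mean $S_i/M_i$ and variance $1/M_i$. The variance model is the same at all configurations, with $\sigma_n^{\rm var}=\sqrt{2/(n+2)}$. Selection therefore maximizes
$$\mathrm{UCB}^f(i)=Y_i/M_i,\qquad Y_i=S_i+\beta_n\sqrt{M_i},\qquad\beta_n:=\beta_n^f.$$

The noise terms at each configuration and the terms $\hat s_n^2-1$ form $K+2$ sequences, each consisting of independent fair signs. We use two events.

- On $\mathcal H$, every initial sum of $j$ terms has absolute value at most $\frac12\beta_{\lceil j/2\rceil}\sqrt j$, with $\beta$ from (3). Hoeffding's inequality and a union bound give $\Pr(\mathcal H)\ge1-\delta$.
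- On $\mathcal H'$, every initial sum of $j\le2N$ terms has absolute value at most $(\ln N)^{1/4}\sqrt j$. For $K=1$, the law of the iterated logarithm gives $\Pr(\mathcal H')\to1$.

*Proof of Theorem 2.* Let $b=\sqrt{\ln N}$, $m=c_0\sqrt N/b$ and $\Delta=b/\sqrt m$, where $c_0$ is chosen below. Then $K\Delta^2\le1/(c_0b)\to0$. Steps after $N/2$ are *late*, and there $\beta_n\asymp b$. A late round is one that lies entirely between steps $N/2$ and $N$.

We work on $\mathcal H$. The posterior formulas show that the bounds are then valid and that, for $i\ge1$,
$$-\Delta M_i+\tfrac12\beta_n\sqrt{M_i}\le Y_i\le-\Delta M_i+2\beta_n\sqrt{M_i}.\tag{7}$$

**Step 1 (Sample sizes).** Since $\mathrm{UCB}^f(0)\ge0$, a configuration $i\ge1$ is selected only if $Y_i\ge0$. Hence we always have $Y_i\ge-2k_{\max}$. By (7), also $M_i\le C_1m$ for large $N$, with $C_1$ independent of $c_0$.

Only $O(Km)=o(N)$ steps are thus spent away from $0$, and $M_0\ge N/2$ at late times. At those times, both mean bounds at $0$ lie within $\varepsilon=C_2b/\sqrt N$ of zero, and both variance bounds lie within $\varepsilon/\alpha$ of one. Choose $c_0$ so that $C_1m\varepsilon\le1/12$. At late times we then have:

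1. If $0$ is selected, then $Y_i\le M_i\varepsilon\le1/12$ for every $i\ge1$.
2. A round at $i$ stops if $Y_i\le-1/4$, because then $U(i)\le-\alpha-2\varepsilon\le B_t$.
3. If $Y_i\le1$, then (7) and $\beta_n\ge4$ give $\sqrt{M_i}\ge\beta_n/(4\Delta)\ge c\sqrt m$.

**Step 2 (Many rounds start near the threshold).** Fix $i\ge1$ and put
$$L=\sqrt m/b\asymp N^{1/4}(\ln N)^{-3/4}.$$
A late step at another configuration raises $Y_i$ by $(\beta_n-\beta_{n-1})\sqrt{M_i}$, where $\beta_n-\beta_{n-1}\asymp1/(Nb)$. This increase is $O(L/N)$. If the step belongs to a late round at $0$, facts 1 and 3 show that the increase is also at least $cL/N$. Late rounds at $0$ therefore raise $Y_i$ by at least $cL$ in total. Late rounds at configurations other than $0$ and $i$ raise it by $o(L)$.

Split the late rounds not at $i$ into maximal consecutive stretches. Within a stretch, $Y_i$ is nondecreasing and at least $-2k_{\max}$. After each round at $0$, it is at most $1/2$. One stretch thus receives an increase of at most $2k_{\max}+1/2$ from rounds at $0$. It follows that at least $c'L$ stretches contain a round at $0$.

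Every such stretch, except possibly the last, is followed by a late round at $i$. That round starts with $Y_i\le1$, unless other suboptimal configurations raised $Y_i$ by more than $1/2$ during the stretch. The latter happens in $o(L)$ stretches. Summing over $i$, at least $c''KL$ late rounds start at some $i\ge1$ with $Y_i\le1$.

**Step 3 (These rounds often stop).** Suppose that the first two noise terms of such a round are both $-1$. After that step, fact 3 gives
$$Y_i\le1-2+\beta_n/\sqrt{M_i}+(\beta_n-\beta_{n-1})\sqrt{M_i}=-1+o(1),$$
where $M_i$ is the count before the step. By fact 2, the round stops early.

Starting after step $N/2$ with $Y_i\le1$ is a predictable property. The first pairs of successive rounds with this property are therefore independent, and each is $(-1,-1)$ with probability $1/4$. By Hoeffding's inequality, with probability $1-o(1)$ this happens in at least one eighth of the first $\lfloor c''KL\rfloor$ such rounds. This proves the bound.

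**Step 4 (The multipliers of Lemma 1).** For $K=1$, replace $\mathcal H$ by $\mathcal V_N\cap\mathcal H'$. Both multipliers in (1) are $O(b)$ throughout and $\asymp b$ at late times. The upper inequality in (7) follows from validity. The lower one is needed only at late times, where it follows from $\mathcal H'$.

Since $2I_n=\ln M_0+\ln M_1$, a late step at $0$ raises $\beta_n$ by $\asymp1/(Nb)$. A step at $1$ raises it by $O(1/M_1)$, which suffices in Step 3. There are no other suboptimal configurations, so Steps 1–3 apply. ∎

*Proof of Theorem 3(b).* Let $K=1$, $D=(4+5\alpha)/(1-\theta)$ and $\Delta=D\beta_N/\sqrt N$. Put $u_i=M_i/N$ and work on $\mathcal H'$. For $n\ge N/\ln N$, we have $\beta_n\sim\beta_N$. In units of $\beta_N/\sqrt N$, and uniformly in these $n$,
$$\mu^f(i)=-D\,\mathbf 1\{i=1\}+o(1)\,u_i^{-1/2},\qquad\beta_n\sigma^f(i)=(1+o(1))\,u_i^{-1/2}.$$

Let $F(u)=(D+u^{-1/2})^{-2}$. This function is strictly increasing, $1$-Lipschitz and less than $1/4$. Configuration $1$ is selected only if $u_1-F(u_0)\le o(1)$, and configuration $0$ only if $u_1-F(u_0)\ge-o(1)$.

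This difference is $o(1)$ up to step $N/\ln N$. A round at $1$ raises it and a round at $0$ lowers it, in each case by $O(1/N)$. Hence $u_1=F(u_0)+o(1)$ throughout, whatever the stopping rule.

At late times, $u_0\ge3/4-o(1)$. At a late check of configuration $1$, in the same units,
$$\mu^f(1)+\theta\beta_n\sigma^f(1)=-(1-\theta)D+\theta u_0^{-1/2}+o(1)\le-2-5\alpha.$$
The corresponding lower bound at $0$ is at least $-2$. The variance terms on the two sides of (2) differ by at most $(4+o(1))\alpha$. Every late round at $1$ therefore stops after one step.

Between steps $N/2$ and $N$, $u_0$ grows from at most $1+o(1)$ to at least $7/4-o(1)$. The number of late rounds at $1$ is thus at least $(F(7/4)-F(1)-o(1))N/2$. ∎

## C Linear regret of original ERAHBO

*Proof of Theorem 4.* Put $r=r_2$, $w=r_2/r_3\in[1,2]$ and $\zeta=1/300$. Choose $K\ge10^6$ with $Ke^{-\sqrt K/4}\le\delta$.

Let $\mathcal X=\{0,1,\dots,K,\star\}$ and $f\equiv0$. The mean kernel has $\kappa(0,0)=1$ and all other entries zero, and we take $\mathcal B_f=2$. The variance kernel is the inner product of the following features in $\mathbb R^{K+1}$:
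$$\phi(i)=e_i,\qquad\phi(\star)=\bigl(1-2\varepsilon(1+\zeta)\bigr)e_0+\varepsilon\bar e,\qquad\bar e=\frac1K\sum_{i=1}^Ke_i.$$
Here $\varepsilon\in(0,1/4)$ is chosen in Step 5. Let $\rho^2(x)=\langle\phi(x),(\frac12,1,\dots,1)\rangle$ and $\mathcal B_{\rm var}=\sqrt{K+1}$. Outcomes are $\pm\rho(x)$ with equal probability. Thus
$$\mathrm{MV}(\star)=-\tfrac12+\varepsilon\zeta,\qquad\mathrm{MV}(0)=-\tfrac12,\qquad\mathrm{MV}(i)=-1\quad(1\le i\le K).$$

Steps 1–4 analyze the algorithm with $\star$ removed, which does not depend on $\varepsilon$. Write $\beta=\beta^{\rm var}$. Give weight $1$ to an early stop and weight $w$ to a full round. Let $M_i$ be $r$ plus the total weight of the rounds at $i$, and let $H_i$ be the weighted sum of their sample variances. Then
$$\mu^{\rm var}(i)=\frac{H_i}{M_i},\qquad\sigma^{\rm var}(i)=\sqrt{\frac r{M_i}},\qquad\beta=\sqrt{K+1}+\sqrt{\textstyle\sum_i\ln(M_i/r)+2\ln(1/\delta)}.$$
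For $i\ge1$, define
$$Y_i=M_i\bigl(U(i)+\tfrac12\bigr)=\tfrac12M_i-H_i+\beta\sqrt{rM_i}.$$

**Step 1 (A good event).** Draw three outcomes in advance for the $l$-th round at $i$, and let $V_{il}$ be their sample variance. For $i\ge1$, $V_{il}\in\{0,4/3\}$ has mean one. Let $\mathcal G$ be the event that the following hold for all $j$, $J$ and $i\ge1$:

1. The sum of the first $j$ outcomes drawn for $0$ has absolute value at most $\sqrt{v(j+v)(\ln(1+j/v)+2\ln(1/\delta))}$ for $v=1/2$. By monotonicity, this then holds for all $v\ge1/2$.
2. $\bigl|w\sum_{l\le J}(V_{0l}-\frac12)\bigr|\le\sqrt{r(r+wJ)(\ln(1+wJ/r)+2\ln(1/\delta))}$.
3. $\sum_{l\le J}(V_{il}-\frac34)\ge-\sqrt K/4$.

The first two each fail with probability at most $\delta$, by Lemma 1 applied to the zero function on one point. By Hoeffding's lemma, $\exp\sum_{l\le J}(\frac34-V_{il})$ is a supermartingale. The third therefore fails with probability at most $Ke^{-\sqrt K/4}$. Hence $\Pr(\mathcal G)\ge1-3\delta$. All statements below hold almost surely on $\mathcal G$.

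**Step 2 (Bias is proportional to early stops).** We show by induction over rounds that the bounds at $0$ are strictly valid, that $B_t\le-1/2$, and that a round stops early only if it is at some $i\ge1$ and its first two outcomes differ.

Assume this for the past rounds. Suppose that $i\ge1$ has had $J_i$ rounds, of which $Q_i$ stopped early. Each early stop reported $2$ in place of $V_{il}=4/3$, so
$$H_i=M_i-r+w\sum_{l\le J_i}(V_{il}-1)+\Bigl(1-\frac w3\Bigr)Q_i.\tag{8}$$
Condition 3 and $J_i\le M_i-r$ give $H_i\ge(M_i-r-\sqrt K)/2$. Since $\beta\sqrt{rM_i}\ge r\sqrt K$, it follows that $\mathrm{UCB}^{\rm var}(i)\ge1/2$.

At $0$, condition 2 controls the noise in $H_0$. The prior and an intermediate observation add at most $(r+1)/2$ to $|H_0-M_0/2|$. This is less than the slack $\mathcal B_{\rm var}\sqrt{rM_0}$. The variance bounds at $0$ are thus strictly valid, including at the intermediate check.

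The mean model consequently uses a noise level $v\in[1/2,1]$ per run at $0$, and condition 1 makes its bounds strictly valid. This also holds at the intermediate check, since two further outcomes change the sum by at most $\sqrt2<\mathcal B_f\sqrt{v(2+v)}$.

Hence $B_t\le-1/2<U(0)$, and a round at $0$ does not stop early. A round at $i\ge1$ starts with $Y_i>0$. If its first two outcomes agree, $Y_i$ increases and the round continues. This completes the induction.

**Step 3 (Sample sizes).** We have $\beta_t\to\infty$ and $\beta_t^2=O(\ln t)$. By (8) and the strong law, $H_i/M_i\ge1-o(1)$ as $M_i\to\infty$. Since $Y_i>0$ when $i\ge1$ is selected,
$$\beta\sqrt{r/M_i}\ge\tfrac12-o(1)\quad\text{at selections of }i.\tag{9}$$
Thus $M_i\le(4+o(1))r\beta_t^2$, and only $O(\ln t)$ rounds are spent away from $0$. It follows that $M_0\asymp t$, $\beta_t^2\sim\ln t$ and $W(0)=O(\sqrt{\ln t/t})$. Therefore
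$$M_i\le(4+o(1))\,r\ln t,\qquad M_i\bigl(U(0)+\tfrac12\bigr)\to0,\qquad M_i\bigl(B_t+\tfrac12\bigr)\to0.\tag{10}$$

When $0$ is selected, (10) gives $Y_i\le o(1)$. Since $H_i\le2M_i$, this implies
$$\beta_t\sqrt{r/M_i}\le\tfrac32+o(1).\tag{11}$$
The latest round at $0$ before time $t$ is at time $t-O(\ln t)$, and $M_i$ is nondecreasing. So (11) holds at all times.

**Step 4 (A fixed fraction of the rounds at $i$ stop early).** Fix $i\ge1$. A round at $0$ raises $Y_i$ by $(\beta_{t+1}-\beta_t)\sqrt{rM_i}=o(1)$. By (11), this increase is at least $(\frac13-o(1))\,r(\beta_{t+1}^2-\beta_t^2)$. Moreover, $\beta_{t+1}^2-\beta_t^2$ is at least the increase of $\ln M_0$. Up to time $t$, rounds at $0$ thus raise $Y_i$ by at least $(\frac13-o(1))\,r\ln t$.

A round at $i$ ends with $Y_i\ge-5/3$. Until the next round at $i$, $Y_i$ is nondecreasing, and it is at most $o(1)$ after each round at $0$. Eventually, each such gap receives an increase of at most $2$ from rounds at $0$. At least $(\frac16-o(1))\,r\ln t$ gaps therefore contain a round at $0$. Each of them is preceded by a round at $i$ that ends with $Y_i\le o(1)$.

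Call a round at $i$ *exposed* if it would stop early should its first two outcomes differ. This is known before the round starts. A round that is not exposed is full. By (10), it would have $Y_i\ge-o(1)$ after two different outcomes. Comparing that value with the smallest possible value after three outcomes, and using (9), it ends with
$$\begin{aligned}Y_i&\ge\frac32-\frac{5w}6+\beta\sqrt r\bigl(\sqrt{M_i+w}-\sqrt{M_i+1}\bigr)-o(1)\\&\ge\frac32-\frac{5w}6+\frac{w-1}4-o(1)\ \ge\ \frac1{12}-o(1),\end{aligned}$$
where $M_i$ is the weight before the round.

Hence at least $(\frac16-o(1))\,r\ln t$ rounds at $i$ are exposed. Each stops early with conditional probability $1/2$. The strong law and (10) give $Q_i\ge(\frac1{48}-o(1))M_i$. By (8),
$$\mu^{\rm var}(i)\ge1+\tfrac1{144}-o(1).\tag{12}$$

**Step 5 (The optimum is never selected).** Let $\Lambda_t$ be the variance model's lower confidence bound at the feature vector $\bar e$. The posterior coordinates are independent, so (11) and (12) give
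$$\liminf_{t\to\infty}\Lambda_t\ge1+\frac1{144}-\frac3{2\sqrt K}>1+\zeta.$$
The posterior standard deviation is a norm of the feature vector, and $\mathrm{LCB}^{\rm var}(0)\le1/2$. Hence
$$\mathrm{LCB}^{\rm var}(\star)\ge\bigl(1-2\varepsilon(1+\zeta)\bigr)\mathrm{LCB}^{\rm var}(0)+\varepsilon\Lambda_t\ge\mathrm{LCB}^{\rm var}(0)+\varepsilon(\Lambda_t-1-\zeta).$$
The mean model vanishes at $\star$, so
$$U(0)-U(\star)\ge\mathrm{UCB}^f(0)+\varepsilon(\Lambda_t-1-\zeta).$$
The first term is positive in every round, by Step 2. The second is positive in all but finitely many rounds. Almost surely on $\mathcal G$, there is thus a random $\varepsilon_0>0$ such that $U(0)>U(\star)$ in every round whenever $\varepsilon<\varepsilon_0$.

Fix a deterministic $\varepsilon$ so small that this holds with probability at least $1-4\delta$. On that event, adding $\star$ to the domain changes no decision. The optimum is never evaluated, and $R_T\ge2\varepsilon\zeta T$ for all $T$. ∎
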